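# Saturated Distributional Q(λ): Off-policy Learning without a Contraction Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy distributional Q(λ) produces signed targets, but its agent, Q(λ)-C51, fits them with a softmax that cannot represent them. We ask what a saturating output layer does to the algorithm, and find that it can remove the contraction radius. With a logistic output layer and a projection after every transition, averaged predictions converge for all finite MDPs, discounts and pairs of policies **if and only if λ ≤ 1/2**. Earlier guarantees for arbitrary policies need λ < (1−γ)/(2γ). Our guarantee uses no importance sampling, allows any constant step size, and extends to control. For a softmax over m atoms, we prove a horizon-free range of order 1/log m. With the original single projection, however, Q(λ)-C51 can be biased whenever its trace violates the Retrace condition, and the bias survives refinement of the grid.

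## 1 Introduction

Multi-step off-policy learning usually relies on the probabilities of the behavior policy. Off-policy Q(λ) does without them, by propagating temporal difference (TD) errors with a constant trace λ (Harutyunyan et al., 2016). In exchange, it is only guaranteed to contract when the target policy π and the behavior policy μ satisfy $\|\pi-\mu\|_1<(1-\gamma)/(\lambda\gamma)$. For arbitrary policies and γ = 0.99, this *contraction radius* limits λ to about 0.005.

Tang et al. (2024) obtain the same radius for return distributions. They observe that the targets are signed measures, and they analyze a learner that stores signed measures. Their agent is different: it takes cross-entropy steps on softmax logits. When a target has a negative entry, this loss is unbounded below, and the operator theory does not say what is learned.

In this work, we analyze such learners in the tabular setting. The logits record the sum of all past multi-step errors, and saturation lets us bound that sum even when the operator is unstable. Our findings are as follows.

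**A sharp, horizon-free threshold.** For traces of length $n\le\infty$, let
$$\Lambda(x):=\sum_{t=1}^{n-1}x^t .$$
With a logistic output layer, averaged predictions converge for all policies when $\Lambda(\lambda\gamma)<1$ (Theorem 1). They can fail to converge when $\Lambda(\lambda)>1$ (Theorem 2). The exact range valid for all discounts is therefore λ ≤ 1/2 for full traces. For the three-step traces used by Tang et al. (2024), it is $\lambda\le(\sqrt5-1)/2$.

**Optimal control.** The key estimate holds for any sequence of target policies. A suitable sequence gives convergence to $Q^*$ over the same range of λ, under any fixed behavior policy (Theorem 3).

**The placement of the projection.** These results project onto the atoms after every transition, whereas Q(λ)-C51 projects once. Its softmax then turns local rounding errors into a bias comparable to the whole range of returns (Theorem 4).

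| Learner | Sufficient condition for all π, μ | Bound on λ at γ = 0.99, n = ∞ |
|---|---|---|
| Linear (Harutyunyan et al., 2016; Tang et al., 2024; Ok et al., 2026) | $\Lambda(\lambda\gamma)<\frac{1-\gamma}{1+\gamma}$ | 0.005 |
| Softmax head, γ ≥ 1/2 (Theorem 1) | $\Lambda(\lambda(3-2\gamma))<1/H_{m-1}$ | 0.178 for m = 51 |
| Logistic head (Theorem 1) | $\Lambda(\lambda\gamma)<1$ | 0.505 |

*Table 1. Here $H_j=1+\frac12+\dots+\frac1j$. The first row concerns last iterates, and the others concern averaged predictions. Averaging alone does not stabilize the linear learner (Lemma 4).*

## 2 Background

Consider a finite Markov decision process (MDP) with state-action pairs $s=(x,a)\in\mathcal S$, rewards in $[R_{\min},R_{\max}]$ and discount $\gamma\in(0,1)$. Throughout, $\lambda\in(0,1)$ and $2\le n\le\infty$. A *table* assigns a signed measure to each pair.

### 2.1 Off-policy distributional Q(λ)

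Write $\mathrm b_r$ for the pushforward by $z\mapsto r+\gamma z$, and let $\eta(x,\pi)=\sum_a\pi(a|x)\eta(x,a)$. The distributional Bellman operator
$$\mathcal T^\pi\eta(s)=\mathbb E[\mathrm b_{R_0}\eta(X_1,\pi)\mid (X_0,A_0)=s]$$
is linear on tables and fixes the table $\eta^\pi$ of return distributions. The operator of Tang et al. (2024), with traces of length $n$, is
$$\mathcal A^{\pi}=I+\sum_{t=0}^{n-1}(\lambda\mathcal T^\mu)^t(\mathcal T^\pi-I).$$
It preserves total mass, but in general it does not preserve positivity.

### 2.2 Categorical representation

Fix $m\ge2$ atoms $z_1<\dots<z_m$ with spacing $h$ and width $W=z_m-z_1$. We assume that $[z_1,z_m]$ contains $[R_{\min},R_{\max}]/(1-\gamma)$. The projection $\Pi_c$ splits each point mass between its two neighboring atoms, preserving mass and mean. Let $\mathcal K^\pi=\Pi_c\mathcal T^\pi$.

Write $F_\nu$ for the cumulative distribution function (CDF) of a signed measure ν. For a table $v$ of zero-mass measures, let
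$$\|v\|=\max_s\int|F_{v(s)}(z)|\,dz .$$
Thus $\|\eta-\eta'\|$ is the supremum $\ell_1$ distance. Finally, set $L=\sum_{j\in\mathbb Z}(1-\gamma|j|)_+$, which equals $3-2\gamma$ for γ ≥ 1/2.

**Lemma 1 (One projected step).** *For every policy π, the following hold for tables on the grid.*

*(a) $\mathcal K^\pi$ preserves the set of probability tables. It also preserves the set of unit-mass tables whose CDFs take values in $[0,1]$.*

*(b) On zero-mass tables, written in CDF coordinates, $\mathcal K^\pi$ is a nonnegative matrix, and $\|\mathcal K^\pi v\|\le\gamma\|v\|$.*

*(c) In mass coordinates, $\mathcal K^\pi$ is a nonnegative matrix with row sums at most $L$.*

Hence $\mathcal K^\pi$ has a unique unit-mass fixed point $\eta_c^\pi$, the usual categorical solution (Rowland et al., 2018). Its means are $Q^\pi$. Since $\Pi_c$ moves mass by at most $h$, we have $\|\eta_c^\pi-\eta^\pi\|\le h/(1-\gamma)$.

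## 3 Saturated distributional Q(λ)

### 3.1 Targets and output layers

We project after every transition, which gives the *stepwise* operator
$$\mathcal B^\pi=I+\sum_{t=0}^{n-1}(\lambda\mathcal K^\mu)^t(\mathcal K^\pi-I).$$
Along a trajectory drawn from μ, compute
$$D_t=\Pi_c\mathrm b_{R_t}\big(\eta(X_{t+1},\pi)+\lambda D_{t+1}\big)-\eta(X_t,A_t),\qquad D_n=0,$$
taking the limit when $n=\infty$. By the Markov property, $D_0$ is an unbiased estimate of $(\mathcal B^\pi\eta-\eta)(X_0,A_0)$. It uses no behavior probabilities.

We consider two output layers, or *heads*. Each comes with a coordinate vector $[\nu]$ for measures ν on the grid.

- **Softmax head.** Here $[\nu]\in\mathbb R^m$ lists the masses, and $[\eta_\theta(s)]=\operatorname{softmax}(\theta(s))$. The loss is the cross-entropy, as in C51 (Bellemare et al., 2017).
- **Logistic head.** Here $[\nu]=(F_\nu(z_i))_{i<m}$. The prediction has unit mass and $[\eta_\theta(s)]_i=\sigma(\theta_i(s))$, where $\sigma(u)=1/(1+e^{-u})$. The loss is the sum of the binary cross-entropies, as in ordinal classification (Frank and Hall, 2001). The predicted CDF is bounded but need not be monotone.

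In both cases, the negative gradient for a signed target $y$ of unit mass is $[y-\eta_\theta(s)]$.

For $m=2$, the heads agree up to a factor of two in the step size. In that case $\Pi_c$ retains only the mass and the mean, so $\mathcal B^\pi=\Pi_c\mathcal A^\pi$. Our results for the logistic head therefore apply to tabular two-atom Q(λ)-C51 with its original target.

### 3.2 Learning rule

With $\eta_k=\eta_{\theta_k}$, target policies $\pi_k$ and constant step sizes $\kappa_s>0$, we study
$$\theta_{k+1}(s)=\theta_k(s)+\kappa_s\Big([\mathcal B^{\pi_k}\eta_k-\eta_k](s)+\xi_k(s)\Big),\tag{1}$$
where the $\xi_k$ are arbitrary errors. The output is the averaged prediction $\bar\eta_T=\frac1T\sum_{k<T}\eta_k$. With $\kappa=\min_s\kappa_s$, define
$$\Xi_T=\max_{k\le T}\Big\|\sum_{j<k}\xi_j\Big\|_\infty,\qquad e_T=\frac1T\Big(2\Xi_T+\frac{2\|\theta_0\|_\infty+\log(mT)}{\kappa}+4\Big).$$
Expected updates have $\xi_k=0$, and so $e_T=O(\log T/T)$.

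**Sampled updates.** At each step, draw a pair from a distribution $d>0$ and a fresh trajectory from that pair. Add $\kappa_0[D_0]$ to the logits of the pair. This is (1) with $\kappa_s=\kappa_0d(s)$ and martingale differences $\xi_k$.

The map $\Pi_c\mathrm b_r$ increases neither total variation nor the supremum norm of a CDF. The entries of $[D_0]$ are therefore bounded by $1/(1-\lambda)$ for both heads. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\beta$,
$$\Xi_T\le\frac{2\sqrt{2T\log(2m|\mathcal S|/\beta)}}{(1-\lambda)\min_sd(s)} .$$
In particular, $e_T=O(\sqrt{\log T/T})$ almost surely, for every $\kappa_0>0$.

## 4 Convergence for arbitrary policies

### 4.1 Policy evaluation

We first consider a single head whose logits equal its accumulated error plus a disturbance. Write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$.

**Lemma 2 (Tracking under a disturbance).** *Let $\phi_0=0$ and $\phi_{k+1}=\phi_k+y_k-p_k$ for $k<T$.*

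*(a) Suppose $y_k\in[0,1]$, $p_k=\sigma(\kappa(\phi_k+u_k))$ and $|u_k|\le U$. Then $|\phi_k|\le U+\kappa^{-1}\log T+2$ for all $k\le T$.*

*(b) Suppose $y_k\in\mathbb R^m$ is a probability vector, $p_k=\operatorname{softmax}(\kappa(\phi_k+u_k))$ and $\operatorname{osc}(u_k)\le U$. Let $G=U+\kappa^{-1}\log(mT)+4$. Then for all $k\le T$, the entries of $\phi_k$ lie in $[-(1-\frac1m)G,\,(H_m-1)G]$, an interval of length $H_{m-1}G$.*

The lemma needs targets in the closure of the range of the head, which signed targets violate. We therefore split the target. The one-step part $\mathcal K^{\pi_k}\eta_k$ serves as $y_k$, and the whole accumulated trace serves as the disturbance. This disturbance may grow linearly in time, but it is a linear function of the accumulated one-step errors, so the estimate can be closed.

We say that λ is *admissible* when the relevant denominator below is positive:
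$$C=\frac1{1-\Lambda(\lambda\gamma)}\ \ \text{(logistic)},\qquad C=\frac{mH_{m-1}/4}{1-H_{m-1}\Lambda(\lambda L)}\ \ \text{(softmax)}.$$

**Lemma 3 (Accumulated TD error).** *If λ is admissible, then for every μ and every sequence $(\pi_k)$, the iterates of (1) satisfy*
$$\Big\|\frac1T\sum_{k<T}(\mathcal K^{\pi_k}\eta_k-\eta_k)\Big\|\le CWe_T .$$

**Theorem 1 (Convergence without a radius).** *If λ is admissible and $\pi_k=\pi$, then for all policies π and μ, all step sizes and all initial logits,*
$$\|\bar\eta_T-\eta_c^\pi\|\le\frac{CWe_T}{1-\gamma}.$$

The distance between the policies appears in neither the condition nor the bound. Saturation is essential here, as the next lemma shows.

**Lemma 4 (Averaging alone is not enough).** *For every λ and n, there are an MDP, policies and an initial table such that the linear learner $\eta_{k+1}=\eta_k+\kappa(\mathcal B^\pi\eta_k-\eta_k)$ has exponentially growing averages for every κ > 0. The same holds with $\Pi_c\mathcal A^\pi$ in place of $\mathcal B^\pi$.*

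### 4.2 The threshold is sharp

**Theorem 2 (Divergence above the threshold).** *Suppose $\Lambda(\lambda)>1$, and let $m$ be even. There are a two-action MDP, a policy π and a fully supported policy μ with the following property. For every common step size κ, there are initial logits from which $\bar\eta_T$ does not converge under expected updates of the logistic head.*

If $\Lambda(\lambda)\le1$, then $\Lambda(\lambda\gamma)<1$ for every γ < 1. Theorems 1 and 2 thus show that the logistic learner converges in all problems exactly when $\Lambda(\lambda)\le1$.

The example is a ring on which the two policies walk in opposite directions. A change of sign travels around the ring. Erasing a logit of size $A$ adds about $\lambda^tA$ to the size of the logit $t$ places behind it. When these additions sum to more than $A$, each lap takes geometrically longer than the last, and the averages never settle.

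### 4.3 Adapting the target policy for control

Let $Q_k$ be the table of means of $\eta_k$, let $\Sigma_k=\sum_{j<k}Q_j$, and choose $a_k(x)\in\arg\max_a\Sigma_k(x,a)$. Then
$$Q_k(x,a_k(x))\le\max_a\Sigma_{k+1}(x,a)-\max_a\Sigma_k(x,a)\le Q_k(x,a_{k+1}(x)).$$
All three quantities are known before update $k$. We can therefore choose $\pi_k(\cdot|x)$ as a mixture of $a_k(x)$ and $a_{k+1}(x)$ such that
$$\sum_a\pi_k(a|x)Q_k(x,a)=\max_a\Sigma_{k+1}(x,a)-\max_a\Sigma_k(x,a).\tag{2}$$
This policy is greedy for the running average, except when the greedy action changes.

**Theorem 3 (Optimal control).** *If λ is admissible and $\pi_k$ is chosen as above, then for every μ,*
$$\|\Sigma_T/T-Q^*\|_\infty\le\frac{CWe_T}{1-\gamma}.$$
*If also $e_T\to0$ and the optimal policy $\pi^*$ is unique, then $\bar\eta_T\to\eta_c^{\pi^*}$.*

## 5 What Q(λ)-C51 learns

By *tabular Q(λ)-C51* we mean (1) with the softmax head, a fixed π, and $\Pi_c\mathcal A^\pi$ in place of $\mathcal B^\pi$. We omit the target network.

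For $y\in\mathbb R^m$ with unit sum, let $S(y)$ be its Euclidean projection onto the probability simplex, also called sparsemax (Martins and Astudillo, 2016). Its entries are $(y_i-c)_+$, where $c\ge0$ makes them sum to one.

**Lemma 5 (A softmax fits the sparsemax).** *Let $p_k=\operatorname{softmax}(\theta_k)$ and $\theta_{k+1}=\theta_k+\kappa(y_k-p_k)$. If $\frac1T\sum_{k<T}y_k$ converges to a vector $y$ with unit sum, then $\frac1T\sum_{k<T}p_k\to S(y)$.*

The map $S$ ignores the positions of the atoms. Negative mass next to one atom is paid for by all positive atoms, however far away they are.

**Theorem 4 (Consistency and bias).** *Use the softmax head, and assume $e_T\to0$.*

*(a) If $\lambda\mu\le\pi$ everywhere, the averages of tabular Q(λ)-C51 converge to a table within $h/(1-\gamma)$ of $\eta^\pi$.*

*(b) Fix γ and two action distributions with $\Delta:=\lambda\mu(a^\dagger)-\pi(a^\dagger)>0$ for some action $a^\dagger$. There is a deterministic four-state MDP with returns in $[0,1]$, whose policies use these distributions at one state and agree elsewhere, with the following property. For infinitely many $m$, the averages of tabular Q(λ)-C51 on the uniform grid of $[0,1]$ converge, and at the initial state the limiting mean exceeds $Q^\pi$ by at least*
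$$\frac{\gamma^3\Delta}{6}-\frac1{m-1}.$$

*(c) With the stepwise operator and $n=\infty$, the only possible limit of $\bar\eta_T$ is $\eta_c^\pi$. This holds for all λ < 1, m, π and μ.*

The condition $\lambda\mu\le\pi$ says that λ is a valid Retrace coefficient (Munos et al., 2016). So Q(λ)-C51 is consistent in all MDPs exactly when it is an instance of Retrace. Part (b) also applies inside the contraction radius: take $\pi(a^\dagger)=0$ and $\mu(a^\dagger)$ small.

The reported Atari configuration of Tang et al. (2024) has λ = 0.4 and gives μ weight 0.4 in the target policy. It therefore satisfies the condition in (a). A greedy target with an exploring behavior policy does not.

## 6 Related work

**Off-policy Q(λ).** The contraction radius is due to Harutyunyan et al. (2016), and its distributional version to Tang et al. (2024). The finite-sample bounds of Chen et al. (2021) require traces no larger than the importance ratios. The closest recent guarantee is that of Ok et al. (2026), who treat truncated traces. For arbitrary policies and for control, their condition is $\Lambda(\lambda\gamma)<(1-\gamma)/(1+\gamma)$. Theorems 1 and 3 replace the right-hand side by 1, for a saturated learner with averaged output. Retrace (Munos et al., 2016; Tang et al., 2022) handles arbitrary policies by cutting traces. Peng's Q(λ) keeps its traces but changes the fixed point (Kozuno et al., 2021).

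**Cross-entropy updates.** Rowland et al. (2018) analyze mixture updates and raise the question of cross-entropy updates. Thakoor et al. (2022) prove convergence of tabular cross-entropy TD learning for discounted occupancies. Both works have probability distributions as targets. The threshold and the bias studied here are caused by signed targets.

**Origins of the techniques.** The harmonic number in Lemma 2(b) comes from the cup-game argument of Dietz and Sleator (1987). Jasińska et al. (2026) treat cup games with additive observation errors. Lemma 5 uses the approachability argument of Blackwell (1956). The last step of Lemma 3 resembles the contraction argument for reflected processes of Harrison and Reiman (1981). Convergent time averages, and their failure along ever slower cycles, are familiar from replicator dynamics (Hofbauer and Sigmund, 1998). The telescoping in (2) is in the spirit of speedy Q-learning (Azar et al., 2011).

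## 7 Conclusion

An output layer that cannot represent the targets of distributional Q(λ) can make the algorithm converge for arbitrary policies. For the logistic head with stepwise projection and full traces, the exact range is λ ≤ 1/2. With a single projection, a softmax can instead create a persistent bias.

Our results are tabular, and they show that traces are safe rather than faster. The divergence example uses expected updates and a symmetric initialization. The exact threshold for a softmax with three or more atoms remains open.

## Appendix A. Proofs of convergence

### Proof of Lemma 1

The CDF of $\Pi_c\nu$ at $z_i$ is the average of $F_\nu$ over $[z_i,z_{i+1}]$ (Rowland et al., 2018, Proposition 6). This extends to signed measures by linearity. Hence
$$F_{\Pi_c\mathrm b_r\nu}(z_i)=\frac1h\int_{z_i}^{z_{i+1}}F_\nu\Big(\frac{z-r}\gamma\Big)dz .$$
Each entry of $\mathcal K^\pi\eta$ is a mixture of measures of this form. This gives (a) and the nonnegativity in (b). A change of variables gives the factor γ.

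For (c), each row sum of $\Pi_c\mathrm b_r$ is at most $\sum_{j\in\mathbb Z}(1-|u+\gamma j|)_+$ for some real $u$. This function of $u$ has period γ and is convex on $[0,\gamma]$. Its maximum is therefore its value $L$ at zero. ∎

### Proof of Lemma 2

(a) Put $g=U+\kappa^{-1}\log T$. If $\phi_t>g$, then $y_t-p_t\le1-p_t\le1/T$. Given $k$, consider the last $t\le k$ with $\phi_t\le g$. The step from $t$ adds at most 1, and the later steps add at most 1 in total. So $\phi_k\le g+2$. The lower bound is symmetric.

(b) Put $g=G-4$. If $\phi_{t,i}<\max_l\phi_{t,l}-g$, then $p_{t,i}\le e^{-\kappa(g-U)}=1/(mT)$. Write $\phi_k(J)=\sum_{i\in J}\phi_{k,i}$, and let
$$M_j=\max_{k\le T,\ |J|=j}\phi_k(J)/j .$$
Each $\phi_k$ sums to zero, so $M_m=0$.

Fix $k\le T$ and a set $J$ of size $j<m$. Let $t\le k$ be the last time at which some $i\notin J$ satisfies $\phi_{t,i}\ge\max_l\phi_{t,l}-g$. Such a time exists because $\phi_0=0$. The step from $t$ increases $\phi(J)$ by at most 1. Each later step before $k$ increases it by at most $1-p(J)\le1/T$. Thus $\phi_k(J)\le\phi_t(J)+2$. At time $t$,
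$$(j+1)M_{j+1}\ge\phi_t(J)+\phi_{t,i}\ge\frac{j+1}{j}\phi_t(J)-g .$$
Combining the two estimates gives
$$M_j\le M_{j+1}+\frac g{j+1}+\frac2j\le M_{j+1}+\frac G{j+1}.$$
So every entry is at most $M_1\le(H_m-1)G$. Every entry is also at least $-(m-1)M_{m-1}\ge-(1-\frac1m)G$. ∎

### Proof of Lemma 3

Let $\phi_k=\sum_{j<k}(\mathcal K^{\pi_j}\eta_j-\eta_j)$, a zero-mass table that we identify with its coordinates. Let $\mathcal E=\sum_{t=1}^{n-1}(\lambda\mathcal K^\mu)^t$. Summing (1) gives
$$\theta_k(s)=\kappa_s\big(\phi_k(s)+u_k(s)\big),\qquad u_k(s)=(\mathcal E\phi_k)(s)+\frac{\theta_0(s)}{\kappa_s}+\sum_{j<k}\xi_j(s).$$
By Lemma 1(a), Lemma 2 applies at each pair with $y_k=[\mathcal K^{\pi_k}\eta_k](s)$.

*Logistic head.* Let $\Phi_i(s)=\max_{k\le T}|\phi_{k,i}(s)|$, viewed as the CDF coordinates of a zero-mass table. Since $\mathcal E$ is nonnegative, $|\mathcal E\phi_k|\le\mathcal E\Phi$ entrywise. Applying Lemma 2(a) to each coordinate gives the entrywise inequality
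$$\Phi\le\mathcal E\Phi+Te_T\mathbf 1 .$$
The norm is monotone on nonnegative coordinates, and $\|\mathbf 1\|=W$. Lemma 1(b) therefore gives
$$\|\Phi\|\le\Lambda(\lambda\gamma)\|\Phi\|+WTe_T .$$
The claim follows from $\|\phi_T\|\le\|\Phi\|$.

*Softmax head.* Take oscillations over all entries of a table, and let $\Phi=\max_{k\le T}\operatorname{osc}(\phi_k)$. A zero-mass table $v$ has $\min v\le0\le\max v$. By Lemma 1(c), the entries of $\mathcal K^\mu v$ lie in $[L\min v,\,L\max v]$. Hence
$$\operatorname{osc}(u_k(s))\le\Lambda(\lambda L)\Phi+2\|\theta_0\|_\infty/\kappa+2\Xi_T .$$
Lemma 2(b) places all entries, at all pairs, in one interval. Thus
$$\Phi\le H_{m-1}\big(\Lambda(\lambda L)\Phi+Te_T\big).$$
In a zero-sum vector of oscillation at most Φ, the sum of any $i$ entries has absolute value at most $i(m-i)\Phi/m\le m\Phi/4$. So $\|\phi_T\|\le Wm\Phi/4$, and the claim follows. ∎

### Proof of Theorem 1

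By linearity, $\phi_T/T=\mathcal K^\pi\bar\eta_T-\bar\eta_T$. Lemma 1(b) gives
$$(1-\gamma)\|\bar\eta_T-\eta_c^\pi\|\le\|\mathcal K^\pi\bar\eta_T-\bar\eta_T\|,$$
and Lemma 3 bounds the right-hand side. ∎

### Proof of Theorem 3

The projection preserves means, and (2) telescopes. The mean of $\phi_T(s)/T$ is therefore
$$\mathbb E\Big[R_0+\gamma\max_a\frac{\Sigma_T(X_1,a)}T\ \Big|\ s\Big]-\frac{\Sigma_T(s)}T .$$
This is the Bellman optimality residual of $\Sigma_T/T$. The mean of a zero-mass measure ν is $-\int F_\nu$, so Lemma 3 bounds the residual by $CWe_T$. The optimality operator is a γ-contraction, which proves the first claim.

Under the further assumptions, $a_k=\pi^*$ for all large $k$, and hence $\pi_k=\pi^*$. Then $\phi_T/T=\mathcal K^{\pi^*}\bar\eta_T-\bar\eta_T+O(1/T)$, and we conclude as in Theorem 1. ∎

## Appendix B. Proofs of divergence

Both examples have zero rewards, deterministic transitions and the uniform grid on $[-1,1]$. Pairs that lead to the same state have the same target. We initialize such pairs equally, so they remain equal, and we index each pair by the state it enters.

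### Proof of Lemma 4

Take states $\mathbb Z/4N\mathbb Z$ and two actions, which move by $-1$ and by $+N$. Let π take the first action, and let μ take the second with probability γ. The means evolve linearly, in the same way for both projections.

Let $e^{\mathrm i\omega}$ be the $4N$-th root of unity with the smallest angle ω > 0. The vector $(e^{\mathrm i\omega j})_j$ is an eigenvector of the update of the means. Its eigenvalue is $1+\kappa\zeta$, where ζ does not depend on κ and
$$\lim_{\gamma\to1}\zeta=(e^{-\mathrm i\omega}-1)Z,\qquad Z=\sum_{t=0}^{n-1}(\mathrm i\lambda)^t .$$
The real part of the limit is $(\cos\omega-1)\operatorname{Re}Z+\sin\omega\operatorname{Im}Z$. It is positive for large $N$, because $\operatorname{Im}Z=\lambda-\lambda^3+\dots>0$.

Fix such an $N$, and take γ close enough to 1 that $\operatorname{Re}\zeta>0$. Then $|1+\kappa\zeta|>1$ for every κ > 0. From the initial means $\cos(\omega j)$, both the iterates and their averages grow exponentially. ∎

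### Proof of Theorem 2

**Step 1: constants.** If $n$ is finite, let $N=n$. Otherwise choose $N$ with $\sum_{t=1}^{N-1}\lambda^t>1$. In both cases $N\ge3$. Put $v_l=\sum_{t=1}^{l-1}\lambda^t$, so that $v_1=0$ and $v_N>1$. Since $v_l+\lambda^lv_N>v_{l+1}$, we can fix $\varepsilon\in(0,\lambda^N/2)$ and $\rho>1$ with
$$v_l+\frac{\lambda^l-\varepsilon}{1+\varepsilon}\,v_N>\rho\,v_{l+1},\qquad 1\le l<N.\tag{3}$$

**Step 2: the ring.** The states are $\mathbb Z/2N\mathbb Z$, and the actions move by $\pm1$. The policy π always takes $-1$, while μ takes $+1$ with probability γ.

The update commutes with rotation of the ring and with reflection of the returns. It therefore preserves the relation $\theta_i(j+N)=-\theta_{m-i}(j)$. We take $\theta_i(j)$ initially independent of $i$ and satisfying this relation. Put
$$f_j=\sigma(\theta_{m/2}(j)),\qquad \partial_j=f_{j-1}-f_j .$$
Then $f_{j+N}=1-f_j$ and $\partial_{j+N}=-\partial_j$ at all times.

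As γ → 1, the matrix $\Pi_c\mathrm b_0$ tends to the identity. So $\mathcal K^\pi$ and $\mathcal K^\mu$ tend to the shifts that read the entries $j-1$ and $j+1$. The series defining $\mathcal B^\pi$ converges uniformly in γ, and the predictions are bounded. Hence the increment of $\theta_{m/2}(j)/\kappa$ tends to $\sum_{t<n}\lambda^t\partial_{j+t}$, uniformly in θ.

This sum equals $c\sum_{t<N}\lambda^t\partial_{j+t}$, where $c=1$ for finite $n$ and $c=1/(1+\lambda^N)$ otherwise. Let $x_j=\theta_{m/2}(j)/(c\kappa)$, so that $x_{j+N}=-x_j$. We fix γ, independently of κ, so that every increment of $x_j$ is within ε/2 of $\sum_{t<N}\lambda^t\partial_{j+t}$.

**Step 3: increments near a change of sign.** Choose $G>0$ so that $x_j\ge G$ implies $1-f_j\le\varepsilon/(4N)$. Suppose that
$$x_{j-1},\dots,x_{j-N+1}\ge G,\tag{4}$$
and write $w=f_j$. Up to errors of at most $\varepsilon/(2N)$, we have
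$$\partial_{j-N+1}=-w,\qquad\partial_j=1-w,\qquad\partial_{j+1}=w,$$
and all other $\partial_l$ with $j-N<l<j+N$ vanish. The increment of $x_{j-l}$ is thus within ε of
$$\begin{cases}(1-w)\lambda^l+w\lambda^{l+1},&0\le l\le N-2,\\ (1-w)\lambda^{N-1}-w,&l=N-1.\end{cases}\tag{5}$$
If also $x_j\le-G$, then $f_j\le\varepsilon/(4N)$, and the same argument gives (5) with $w=0$.

**Step 4: growth.** Say that the logits are in *stage $(j,R)$* if $x_{j-1}\ge G$ and $x_{j-l}\ge Rv_l$ for $2\le l\le N$. We show that stage $(j,R)$ leads to stage $(j+1,\rho R)$ for all $R$ above some $R_0$. At the start of the stage, let $A=-x_j=x_{j-N}\ge Rv_N$.

While $x_j\le-G$, each $x_{j-l}$ with $0\le l<N$ increases by an amount in $[\lambda^l-\varepsilon,\lambda^l+\varepsilon]$ per step. So (4) persists. This period lasts at least $(A-G)/(1+\varepsilon)$ steps and at most $2A+1$ steps.

After that, as long as (4) holds, each of $x_j,\dots,x_{j-N+2}$ increases by at least $\lambda^N/2$ per step, and $x_{j-N+1}$ decreases by at most 2. Let $C_0=\lceil4G/\lambda^N\rceil$. For large $R$ we have $Rv_{N-1}-2C_0\ge G$. Hence (4) persists until $x_j\ge G$, which takes at most $C_0$ further steps.

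At that time, for $1\le l<N$,
$$x_{j-l}\ge Rv_l+\frac{\lambda^l-\varepsilon}{1+\varepsilon}(Rv_N-G)-2C_0\ge\rho Rv_{l+1},$$
where the last inequality follows from (3) for large $R$. This is stage $(j+1,\rho R)$.

**Step 5: the averages.** Start in stage $(0,R_0)$. Let $k_r$ be the starting time of the $r$-th stage, and let $A_r\ge\rho^rR_0$ be its value of $A$. Step 4 gives
$$(A_r-G)/2\le k_{r+1}-k_r\le2A_r+C_0+1 .$$
By the lower bound, $k_r$ grows at least exponentially. If $A_r/k_r\to0$, the upper bound would give $k_{r+1}/k_r\to1$, a contradiction. Writing $x_j(T)$ for the value at time $T$, we conclude that $\max_j|x_j(T)|/T$ does not tend to zero.

On the other hand, summing (1) gives
$$(\theta_T-\theta_0)/T=\kappa[\mathcal B^\pi\bar\eta_T-\bar\eta_T].$$
If $\bar\eta_T$ converged, each $x_j(T)/T$ would converge. Each $x_j$ changes sign infinitely often, so all these limits would be zero. This is a contradiction. ∎

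## Appendix C. Proofs for Q(λ)-C51

### Proof of Lemma 5

Let $q=S(y)$ and $\psi_k=\sum_{j<k}(q-p_j)$. Then
$$\psi_k=\theta_k/\kappa-k(y-q)+o(k).$$
The softmax maximizes $\langle\theta_k,p\rangle$ plus the entropy of $p$, so $\langle\theta_k,q-p_k\rangle\le\log m$. Since $q$ is the projection of $y$, we also have $\langle y-q,q-p_k\rangle\ge0$. Hence $\langle\psi_k,q-p_k\rangle\le o(k)$, and
$$\|\psi_{k+1}\|_2^2\le\|\psi_k\|_2^2+o(k)+2 .$$
Summing over $k$ gives $\|\psi_T\|_2=o(T)$. ∎

### Proof of Theorem 4

**(a)** Rearranging the definition gives
$$\mathcal A^\pi=\sum_{t=0}^{n-2}(\lambda\mathcal T^\mu)^t(\mathcal T^\pi-\lambda\mathcal T^\mu)+(\lambda\mathcal T^\mu)^{n-1}\mathcal T^\pi,$$
where the last term is absent for $n=\infty$. If $\lambda\mu\le\pi$, this is a probability mixture of pushforwards by affine maps of slope at most γ. So $\Pi_c\mathcal A^\pi$ preserves probability tables and is a γ-contraction. Its fixed point is within $h/(1-\gamma)$ of $\eta^\pi$, because $\mathcal A^\pi\eta^\pi=\eta^\pi$.

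Apply Lemma 2(b) with $y_k=[\Pi_c\mathcal A^\pi\eta_k](s)$ and $U=2\|\theta_0\|_\infty/\kappa+2\Xi_T=o(T)$. It gives $\Pi_c\mathcal A^\pi\bar\eta_T-\bar\eta_T\to0$. Hence $\bar\eta_T$ tends to that fixed point.

**(b)** Fix an integer $q\ge1/(1-\gamma)$, and set
$$g_1=1-\frac1{2q},\qquad g_0=1-\frac1q,\qquad r_0=g_0-\gamma g_1 .$$
The MDP has the following four states.

- Two absorbing states pay $0$ and $1-\gamma$ per step, so their returns are 0 and 1.
- At $x_1$, the action $a^\dagger$ pays $g_1-\gamma$ and leads to the high absorbing state. Every other action pays 0 and leads to the low one. The policies differ only here.
- At the initial state $x_0$, every action pays $r_0$ and leads to $x_1$.

All rewards lie in $[0,1-\gamma]$. Let $m-1$ be an odd multiple of $q$, large enough that $h<\gamma^2/2$. Then $g_0$ is an atom, and $g_1$ is the midpoint of two atoms.

No transition among the three states other than $x_0$ enters $x_1$. Their targets therefore involve the policies only where they agree, and part (a) applies to these states. The averages at the absorbing states converge to $\delta_0$ and $\delta_1$. Those at $x_1$ converge to $\Pi_c\delta_{g_1}$ for $a^\dagger$, and to $\delta_0$ for the other actions.

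Write $p=\pi(a^\dagger)$. By linearity, the averaged target at $x_0$ converges to
$$\begin{aligned}y&=\Pi_c\mathrm b_{r_0}\Big((1-p)\delta_0+p\,\Pi_c\delta_{g_1}+\lambda\mu(a^\dagger)(\delta_{g_1}-\Pi_c\delta_{g_1})\Big)\\&=(1-p)\Pi_c\delta_{r_0}+\Big(p+\frac{\gamma\Delta}2\Big)\delta_{g_0}-\frac{\gamma\Delta}4\big(\delta_{g_0-h}+\delta_{g_0+h}\big).\end{aligned}$$
Here we used $\Pi_c\mathrm b_{r_0}\Pi_c\delta_{g_1}=(1-\frac\gamma2)\delta_{g_0}+\frac\gamma4(\delta_{g_0-h}+\delta_{g_0+h})$. The terms in the last line have disjoint supports, since $g_0-r_0=\gamma g_1\ge\gamma^2>2h$. By Lemma 5, with $\xi_k$ absorbed into $y_k$, the averaged prediction at $x_0$ converges to $S(y)$.

The vector $y$ has at most three positive entries, and they sum to $1+\gamma\Delta/2$. So the sparsemax threshold satisfies $c\ge\gamma\Delta/6$. Since $1-p\ge\Delta$, the atoms next to $r_0$ lose total mass
$$u\ge\min(1-p,c)\ge\gamma\Delta/6 .$$
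Consequently $S(y)$ has mass $p+u$ at $g_0$, and the rest of its mass lies within $h$ of $r_0$. The true value is $(1-p)r_0+pg_0$. The mean of $S(y)$ exceeds it by at least
$$u(g_0-r_0)-h\ge\gamma^3\Delta/6-h .$$

**(c)** Suppose $\bar\eta_T\to\eta$. By Lemma 5, $\eta(s)=S(\mathcal B^\pi\eta(s))$ at every pair. Let $D=\mathcal B^\pi\eta-\eta$. Its entries are $\min((\mathcal B^\pi\eta)_i(s),c_s)$ with $c_s\ge0$. So $D$ and $\mathcal B^\pi\eta$ have the same negative part $D^-$.

For $n=\infty$, we have
$$\mathcal B^\pi\eta=\mathcal K^\pi\eta+\lambda\mathcal K^\mu D .$$
Since $\mathcal K^\pi\eta\ge0$, it follows that $D^-\le\lambda\mathcal K^\mu D^-$. The largest total mass of $D^-(s)$ is thus at most λ times itself, so $D^-=0$. Each $D(s)$ has zero mass, so $D=0$. The displayed identity now reads $\eta=\mathcal K^\pi\eta$, and hence $\eta=\eta_c^\pi$. ∎
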